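\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\dtm}{\Delta t_{\max}}
\newcommand{\TOL}{\mathrm{TOL}}

\title{Second Differences Bound the Remainder in the Symplectic Euler
Error Representation for $C^{1,1}$ and Some Nonsmooth Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the remainder $R$ in the a posteriori error representation of
Karlsson, Larsson, Sandberg, Szepessy and Tempone for the Symplectic
Euler approximation of optimal control problems. Their second-order
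bound on $R$ assumes a $C^3$ value function and first-order convergence
of the discrete dual. We remove both assumptions. Let the data satisfy
Lipschitz and semiconcavity conditions, and let the Hamiltonian have a
locally Lipschitz gradient. Then, on every mesh and up to second-order
terms, $|R|$ is bounded by a second difference of the value function at
the initial point. The discrete value function may be used in place of
the exact one. It follows that $R=\mathcal O(\sum\Delta t_n^3)$ at almost
every initial point and in $L^1_{\rm loc}$. We also obtain $L^p$ rates and
dimension bounds for the exceptional sets, which are sharp in two or more
dimensions. The second-difference bound extends, uniformly under
regularization, to nonsmooth Hamiltonians with simple transversal
switchings, and to separable Hamiltonians with affine terminal cost on
uniform meshes. It does not extend to all Lipschitz Hamiltonians: in an
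example with a singular arc and a $C^4$ value function, $R$ has the same
order as the leading term.
\end{abstract}

\section{Introduction}
In this paper we bound the remainder in an a posteriori error
representation for optimal control problems. The bound requires neither
smoothness of the value function nor an assumption on the convergence of
the numerical solution. We use it to justify the stopping test of an
adaptive algorithm.

The problem under study is
\begin{equation}\label{eq:problem}
 \text{minimize }\int_0^T h(X,\alpha)\ud t+g(X(T))
 \quad\text{subject to}\quad X'=f(X,\alpha),\quad X(0)=x_0\in\rset^d,
\end{equation}
where the control $\alpha$ takes values in a set $\mathcal B$. Its
Hamiltonian is
\begin{equation}\label{eq:H}
 H(x,\lambda)=\min_{\alpha\in\mathcal B}
 \{\lambda\cdot f(x,\alpha)+h(x,\alpha)\}.
\end{equation}
Under the usual assumptions on the data, the value function is the
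viscosity solution of $u_t+H(x,u_x)=0$, $u(\cdot,T)=g$; see \cite{BCD,CS}.
For smooth $H$ and $g$, an optimal path and its dual solve
$X'=H_\lambda$, $\lambda'=-H_x$, with $\lambda(T)=g_x(X(T))$. On a mesh
$0=t_0<\dots<t_N=T$ with steps $\Delta t_n=t_{n+1}-t_n$, the Symplectic
Euler method for this system reads
\begin{equation}\label{eq:SE}
\begin{aligned}
 X_{n+1}&=X_n+\Delta t_nH_\lambda(X_n,\lambda_{n+1}), & X_0&=x_0,\\
 \lambda_n&=\lambda_{n+1}+\Delta t_nH_x(X_n,\lambda_{n+1}), &
 \lambda_N&=g_x(X_N).
\end{aligned}
\end{equation}
It is the optimality system of a discrete problem, whose value we call
$\bar u$. We omit the time argument when it is zero, and put
\[
 \dtm=\max_n\Delta t_n,\qquad \sigma=\sum_n\Delta t_n^2,\qquad
 \tau=\sum_n\Delta t_n^3 .
\]
Note that $\sigma^2\le T\tau$ and $\tau\le\sigma\dtm\le T\dtm^2$.

Karlsson, Larsson, Sandberg, Szepessy and Tempone
\cite[Theorem 2.4]{KLSST} proved that
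\begin{equation}\label{eq:repr}
 \bar u(x_0)-u(x_0)=\sum_{n=0}^{N-1}\Delta t_n^2\rho_n+R,\qquad
 \rho_n=-\tfrac12 (H_x\cdot H_\lambda)(X_n,\lambda_{n+1}),
\end{equation}
with $|R|\le C\dtm^2$. They make three main assumptions. First, $H$ is
bounded in $C^2$. Second, $u$ is bounded in $C^3$, either everywhere or
near an optimal path to which the discrete paths converge. Third,
$|\lambda_n-u_x(X_n,t_n)|\le C\dtm$. The last two concern the unknown
solution, and value functions may have kinks even for smooth data. The
first excludes most bang-bang problems, and whether it can be dropped is
left open in \cite{KLSST}. The density $\rho_n$ has since been used with
smoothed Hamiltonians in the solver of Ksous et al.\ \cite{Ksous}, where
it is validated numerically.

In Section \ref{sec:error} we work under the Lipschitz and semiconcavity
assumptions (A1) and (A2), which allow a nonsmooth $H$. We prove that they
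imply $R\ge-C\tau$. If moreover $H\in C^{1,1}_{\rm loc}$, then at every
$x_0$ and on every mesh
\begin{equation}\label{eq:intro}
 R\le\max_{1\le i\le d}
 \big(2v(x_0)-v(x_0+r\mathbf e_i)-v(x_0-r\mathbf e_i)\big)+C\tau,
 \qquad r=C_1\sigma,
\end{equation}
both for $v=u$ and for $v=\bar u$. Here the $\mathbf e_i$ are the
coordinate vectors. The choice $v=\bar u$ makes the bound a posteriori.
The choice $v=u$ contains the theorem of \cite{KLSST}. It also gives
$R=\mathcal O(\tau)$ for almost every $x_0$ and in $L^1_{\rm loc}$, across
shocks and conjugate points. First-order convergence of the dual becomes
a conclusion, valid for almost every $x_0$.

The question about nonsmooth Hamiltonians has a mixed answer. With $\dtm$
and $\dtm^2$ in place of $\sigma$ and $\tau$, the bound \eqref{eq:intro}
holds for simple transversal switchings. It also holds on uniform meshes
when $H=\phi(\lambda)+V(x)$ and $g$ is affine, which includes the nonsmooth
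test problem of \cite{KLSST}. In both cases the constants stay bounded as
the regularization parameter tends to zero. In Section \ref{sec:examples},
however, we give a Lipschitz Hamiltonian for which the second and third
assumptions above hold, while $R$ is not even $o(\dtm)$ on certain meshes
with two step sizes.

A priori first-order bounds on $\bar u-u$ are due to Sandberg and Szepessy
\cite{SS} and Sandberg \cite{Sandberg}. Rates for the discrete paths are
usually derived from coercivity or metric regularity, as in
\cite{Hager,DQV}; we assume neither. The dual weighted residual method
\cite{BR,KL} is another route to a posteriori estimates. Semiconcavity is
used for $L^1$ and $L^p$ estimates of the error itself in \cite{LT,BC}.
Cannarsa, Frankowska and Scarinci \cite{CFS} show that one-sided
second-order information on $u$ at a single point propagates along the
optimal path. Liu, Tran and Yu \cite{LTY} improve a homogenization rate at
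points of twice differentiability. The last step of our main proof uses
the same device as their Lemma 3.5: a near-minimizer serves as a competitor
from a shifted initial point.

\begin{rem}[Scope]
As in \cite{KLSST}, the solution of \eqref{eq:SE} must be a global
minimizer of the discrete problem. Evaluating the second differences of
$\bar u$ takes $2d$ further discrete solves. The constants $C$ and $C_1$
are determined by bounds on the data, but we do not give numerical values
for them.
\end{rem}

\section{Error estimation and adaptivity}\label{sec:error}
This section contains the main result, Theorem \ref{thm:main}, and its
consequences. From now on the data are $H$ and $g$. Following
\cite{Sandberg,KLSST}, we introduce the running cost
\[
 L(x,\beta)=\sup_{\lambda\in\rset^d}\big(H(x,\lambda)-\lambda\cdot\beta\big)
 \in\rset\cup\{+\infty\},
\]
and take the variational formulas
\begin{align}
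 u(x)&=\inf\Big\{\int_0^TL(X,X')\ud t+g(X(T)):\
 X\text{ absolutely continuous},\ X(0)=x\Big\},\label{eq:u}\\
 \bar u(x)&=\inf\Big\{\sum_{n=0}^{N-1}\Delta t_nL(X_n,\beta_n)+g(X_N):\
 X_{n+1}=X_n+\Delta t_n\beta_n,\ X_0=x\Big\}\label{eq:ubar}
\end{align}
as definitions. Formula \eqref{eq:u} is the relaxed form of
\eqref{eq:problem}.

\begin{defn}
A function $F$ is \emph{locally semiconcave} if on each ball $F(z)-C|z|^2$
is concave for some $C$. Its \emph{superdifferential} $D^+F(z)$ consists of
the vectors $\chi$ with $F(z')\le F(z)+\chi\cdot(z'-z)+o(|z'-z|)$ as
$z'\to z$.
\end{defn}

We make two standing assumptions.
\begin{itemize}
\item[(A1)] $H$ is real-valued and concave in $\lambda$, and for all
$x,y,\lambda$,
\[
 |H(x,\lambda)-H(y,\lambda)|\le C_0(1+|\lambda|)|x-y|,\qquad
 |g(x)-g(y)|\le C_0|x-y|.
\]
\item[(A2)] $H$ and $g$ are locally semiconcave. For each $M$ there is
$K=K(M)$ such that
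\begin{align}
 H(y,\mu)&\le H(x,\lambda)+q\cdot(y-x)+\beta\cdot(\mu-\lambda)
 +K|y-x|\big(|y-x|+|\mu-\lambda|\big),\label{eq:A2H}\\
 g(y)&\le g(x)+\chi\cdot(y-x)+K|y-x|^2\label{eq:A2g}
\end{align}
whenever $|x|,|y|,|\lambda|\le M$, $\mu\in\rset^d$,
$(q,\beta)\in D^+H(x,\lambda)$ and $\chi\in D^+g(x)$.
\end{itemize}
Unless more is said, constants depend only on $d$, $T$, $C_0$, $K(\cdot)$,
local bounds on $|H|$ and $|g|$, and a bound on $|x_0|$. They never depend
on the mesh. Taking $y=x$ in \eqref{eq:A2H} gives
\begin{equation}\label{eq:Fenchel}
 L(x,\beta)=H(x,\lambda)-\lambda\cdot\beta
 \qquad\text{if }(q,\beta)\in D^+H(x,\lambda).
\end{equation}

\begin{rem}\label{rem:classes}
It suffices to verify \eqref{eq:A2H} for one vector $(q,\beta)$ at each
point. Indeed, $H$ is then locally semiconcave, so $D^+H$ is the convex
hull of the limits of gradients \cite[Theorem 3.3.6]{CS}, and
\eqref{eq:A2H} passes to limits and convex combinations. Thus the
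following Hamiltonians satisfy their part of (A2).
\begin{itemize}
\item[(i)] $H\in C^{1,1}_{\rm loc}$, concave in $\lambda$. Expand
$H(y,\mu)\le H(y,\lambda)+H_\lambda(y,\lambda)\cdot(\mu-\lambda)$ in $y$.
\item[(ii)] $H$ given by \eqref{eq:H}, with $\mathcal B$ compact and $f,h$
continuous and $C^{1,1}_{\rm loc}$ in $x$, uniformly in $\alpha$. Freeze a
control that is minimizing at $(x,\lambda)$.
\item[(iii)] $H=H^0+\sum_j\phi_j(S_j)$, a finite sum, with $H^0$ as in (i),
$S_j=\lambda\cdot f_j(x)+h_j(x)$, $f_j,h_j\in C^{1,1}_{\rm loc}$, and
$\phi_j$ concave and $1$-Lipschitz. Bound each $\phi_j$ by a tangent line.
Here $K$ does not depend on the $\phi_j$.
\item[(iv)] $H=\phi(\lambda)+V(x)$, with $\phi$ concave and
$V\in C^{1,1}_{\rm loc}$. Here $K$ does not depend on $\phi$.
\end{itemize}
\end{rem}

\begin{defn}
An \emph{optimal pair} is a Lipschitz curve $Z=(X,\lambda)$ such that $X$
is a minimizer for $u(x_0)$ and
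\[
 (-\lambda',X')\in D^+H(X,\lambda)\ \text{ a.e.},\qquad
 \lambda(T)\in D^+g(X(T)).
\]
A \emph{discrete optimal pair} consists of a minimizer $\{X_n\}$ for
$\bar u(x_0)$, with velocities $\beta_n$, and of vectors $\{\lambda_n\}$
such that
\[
 \lambda_n=\lambda_{n+1}+\Delta t_nq_n,\qquad
 (q_n,\beta_n)\in D^+H(X_n,\lambda_{n+1}),\qquad \lambda_N\in D^+g(X_N).
\]
Its \emph{error density} is $\rho_n=-\frac12q_n\cdot\beta_n$. We write
$\bar Z=(\bar X,\bar\lambda)$ for its piecewise linear interpolant, and
$\hat Z(t)=(X_n,\lambda_{n+1})$ for $t_n\le t<t_{n+1}$.
\end{defn}

For differentiable data this is the scheme \eqref{eq:SE} with the density
in \eqref{eq:repr}. The next theorem adapts results of Sandberg
\cite{Sandberg} and the classical Hamiltonian inclusion \cite{Clarke} to
our assumptions. We claim no novelty for it, and prove it in the appendix.

\begin{thm}\label{thm:exist}
Assume {\rm(A1)} and {\rm(A2)}. Then $u$ and $\bar u$ are Lipschitz,
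uniformly in the mesh, and $\bar u\to u$ pointwise as $\dtm\to0$. Optimal
pairs and discrete optimal pairs exist for every $x_0$, and there is a
constant $M$ such that all of them satisfy
$|Z|,|Z'|,|\bar Z|,|\bar Z'|,|\hat Z|\le M$. For fixed $x_0$, every sequence
of discrete optimal pairs with $\dtm\to0$ has a subsequence along which
$\bar Z$ converges uniformly to an optimal pair.
\end{thm}

To describe switchings we use the Poisson bracket
$\{S,G\}=S_x\cdot G_\lambda-S_\lambda\cdot G_x$.

\begin{defn}
Let $\kappa>0$. We call $H$ \emph{$\kappa$-regular} at $z_0\in\rset^{2d}$ if
$H=G+\phi\circ S$ on the ball $B(z_0,\kappa)$, where $\nabla G$ and
$\nabla S$ are bounded by $1/\kappa$ and are $(1/\kappa)$-Lipschitz,
$\phi:\rset\to\rset$ is concave and $1$-Lipschitz, and either $\phi=0$ or
$\{S,G\}\ge\kappa$ on the ball.
\end{defn}

For $\phi=-|\cdot|$ this is the familiar requirement that switchings be
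simple and transversal; compare \cite{ASZ}. Finally, put
\[
 \Omega(v,r)=\max_{1\le i\le d}
 \big(2v(x_0)-v(x_0+r\mathbf e_i)-v(x_0-r\mathbf e_i)\big),\qquad
 \omega(r)=\min\{\Omega(u,r),\Omega(\bar u,r)\}.
\]

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. Take any $x_0$, any mesh, any optimal pair
and any discrete optimal pair, and define $R$ by
\[
 \bar u(x_0)-u(x_0)=E+R,\qquad E=\sum_{n=0}^{N-1}\Delta t_n^2\rho_n .
\]
Then
\begin{equation}\label{eq:lower}
 R\ge-C\tau .
\end{equation}
Suppose in addition that one of the following conditions holds.
\begin{enumerate}
\item $H\in C^{1,1}_{\rm loc}$.
\item $H$ is $\kappa$-regular at every point of the curve $Z$, or at every
point of the curve $\bar Z$.
\item $H=\phi(\lambda)+V(x)$ with $V\in C^{1,1}_{\rm loc}$, $g$ is affine,
and the mesh is uniform.
\end{enumerate}
Let $r_0=\sigma$ under Condition 1, and $r_0=\dtm$ under Condition 2 or 3.
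Then there is a constant $C_1\ge1$ such that, for all $r\ge C_1r_0$,
\begin{equation}\label{eq:upper}
 R\le\omega(r)+C(r^2+\tau).
\end{equation}
Under Condition 1 or 2 we also have
\begin{equation}\label{eq:path}
 \|Z-\bar Z\|_\infty\le \frac Cr\big(\omega(r)_++r^2+\tau\big).
\end{equation}
The constant $C_1$ and the constants in \eqref{eq:upper} and
\eqref{eq:path} depend also on, respectively, the local Lipschitz constant
of $\nabla H$, the number $\kappa$, or the local Lipschitz constant of
$V_x$. Under Conditions 2 and 3 they involve no second derivatives of
$\phi$.
\end{thm}

\begin{rem}
Theorem 2.4 of \cite{KLSST} follows, without its assumption on the dual and
with $\tau$ in place of $\dtm^2$. There $\nabla H$ is bounded and Lipschitz,
and $\Omega(u,r)\le Cr^2$. If $u$ is bounded in $C^3$ everywhere, then (A1)
and (A2) hold and we take $r=C_1\sigma$. In the local version, $g$ is
$C^{1,1}$ only near $X(T)$, and $X_N\to X(T)$. We then replace $g$ by a
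Lipschitz $C^{1,1}$ function that equals $g$ near $X(T)$ and dominates $g$
on the bounded set reachable from $B(x_0,1)$. On fine meshes this preserves
$u(x_0)$, $\bar u(x_0)$ and the discrete optimal pair, and it does not
increase $\Omega(u,r)$ for $r<1$.
\end{rem}

\begin{rem}[Regularization]
Let $H=H^0-\sum_j|S_j|$ be as in Remark \ref{rem:classes}(iii), with $H^0$
satisfying (A1) and $f_j,h_j$ Lipschitz, and let
$H^\delta=H^0-\sum_j(S_j^2+\delta^2)^{1/2}$. Consider a compact set on which
at most one $S_j$ vanishes at each point, and on which
$\{S_j,H+|S_j|\}\ne0$ wherever $S_j=0$. Then one $\kappa$ serves for all
$H^\delta$ with small $\delta$ in a fixed neighborhood of this set. By
\eqref{eq:u}, $|u^\delta-u|\le C\delta$. Hence, if the path $\bar Z$ computed
with $H^\delta$ lies in that neighborhood,
\[
 |\bar u^\delta(x_0)-u(x_0)-E^\delta|
 \le\Omega(u,C_1\dtm)_++C(\dtm^2+\delta),
\]
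with constants independent of $\delta$.
\end{rem}

The proof builds discrete competitors with the following lemma. A
separation argument is used for the same purpose in
\cite[Lemma 3.3]{Sandberg}.

\begin{lem}\label{lem:sep}
Let $\psi:\rset^d\to\rset$ be concave, let $c\ge0$, and suppose that
$\psi(\mu)\le a+c|\mu-\mu_0|$ for all $\mu$. Then there is $b$ with
$|b|\le c$ such that $\psi(\mu)\le a+b\cdot(\mu-\mu_0)$ for all $\mu$.
\end{lem}
\begin{proof}
By the separation theorem, some affine function lies between $\psi$ and its
convex majorant. Its slope has norm at most $c$, and its value at $\mu_0$
is at most $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. A comparison estimate.} We treat two cases at once. In the
first, $(\xi,\eta)=(\hat\xi,\hat\eta)=Z$ and $A=u(x_0)$. In the second,
$(\xi,\eta)=\bar Z$, $(\hat\xi,\hat\eta)=\hat Z$ and $A=\bar u(x_0)$. In both
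cases $(-\eta',\xi')\in D^+H(\hat\xi,\hat\eta)$ a.e., and by
\eqref{eq:Fenchel},
\begin{equation}\label{eq:action}
 A=\int_0^T\big(H(\hat\xi,\hat\eta)-\hat\eta\cdot\xi'\big)\ud t+g(\xi(T)).
\end{equation}
Let $0=s_0<\dots<s_{N'}=T$ be a second mesh, with discrete value function
$\tilde u$. Write $I_k=(s_k,s_{k+1})$, $\xi_k=\xi(s_k)$, $\eta_k=\eta(s_k)$,
and
\[
 D^2=\sum_k\int_{I_k}\big(|\xi_k-\hat\xi|^2+|\eta_{k+1}-\hat\eta|^2\big)\ud t .
\]
We claim that for all $z\in\rset^d$,
\begin{equation}\label{eq:comp}
 \tilde u(x_0+z)\le A+\eta(0)\cdot z
 +\sum_k\int_{I_k}\eta'\cdot(\hat\xi-\xi_k)\ud t+C(|z|^2+D^2).
\end{equation}

Put $K=K(M+1)$ and $\Gamma=e^{KT}(|z|+K\sqrt T D)$. If $\Gamma>1$, then
$|z|^2+D^2$ is bounded below by a positive constant. The other terms in
\eqref{eq:comp} are $\mathcal O(1+|z|)$ by Theorem \ref{thm:exist}, so the
claim holds in this case.

Let $\Gamma\le1$. We construct a discrete path $Y_k=\xi_k+y_k$ with $y_0=z$
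and $|y_k|\le\Gamma$. Given $Y_k$, put $w=Y_k-\hat\xi$ on $I_k$. Apply
\eqref{eq:A2H} at $(\hat\xi,\hat\eta)$ with $y=Y_k$, and integrate over
$I_k$. For all $\mu$ this gives
\[
 |I_k|H(Y_k,\mu)-\mu\cdot(\xi_{k+1}-\xi_k)
 \le a_k+K|\mu-\eta_{k+1}|\int_{I_k}|w|\ud t,
\]
where
\[
 a_k=\int_{I_k}\Big(H(\hat\xi,\hat\eta)-\hat\eta\cdot\xi'-\eta'\cdot w
 +K|w|\big(|w|+|\eta_{k+1}-\hat\eta|\big)\Big)\ud t .
\]
By Lemma \ref{lem:sep}, the term containing $|\mu-\eta_{k+1}|$ may be
replaced by $b_k\cdot(\mu-\eta_{k+1})$, with $|b_k|\le K\int_{I_k}|w|\ud t$.
Set $y_{k+1}=y_k+b_k$. Taking the supremum over $\mu$ yields
\begin{equation}\label{eq:onestep}
 |I_k|\,L\Big(Y_k,\frac{Y_{k+1}-Y_k}{|I_k|}\Big)\le a_k-b_k\cdot\eta_{k+1}.
\end{equation}
Since $|y_{k+1}|\le(1+K|I_k|)|y_k|+K\int_{I_k}|\xi_k-\hat\xi|\ud t$,
Gronwall's inequality gives $|y_{k+1}|\le\Gamma$, and the construction
continues.

Now sum \eqref{eq:onestep}, using $w=y_k+(\xi_k-\hat\xi)$. The quadratic
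terms add up to at most $C(|z|^2+D^2)$. The terms linear in $y_k$ and $b_k$
telescope:
\[
 -\sum_k\big((\eta_{k+1}-\eta_k)\cdot y_k+\eta_{k+1}\cdot b_k\big)
 =\eta(0)\cdot z-\eta(T)\cdot y_{N'} .
\]
By \eqref{eq:A2g}, $g(Y_{N'})\le g(\xi(T))+\eta(T)\cdot y_{N'}+K\Gamma^2$.
Adding this and using \eqref{eq:action} proves \eqref{eq:comp}.

\emph{Step 2. Four inequalities.} Define
\[
 Q=\sum_n\int_{t_n}^{t_{n+1}}\lambda'(t)\cdot\big(X(t)-X(t_n)\big)\ud t .
\]
The same expression formed with $\bar Z$ equals
$\frac12\sum_n(\lambda_{n+1}-\lambda_n)\cdot(X_{n+1}-X_n)=E$.

First let the second mesh be $\{t_n\}$. For the exact pair, the sum in
\eqref{eq:comp} is $Q$ and $D^2\le C\tau$. For the discrete pair, both
vanish. Hence
\begin{align}
 \bar u(x_0+z)&\le u(x_0)+Q+\lambda(0)\cdot z+C(|z|^2+\tau),\label{eq:i1}\\
 \bar u(x_0+z)&\le\bar u(x_0)+\lambda_0\cdot z+C|z|^2.\label{eq:i2}
\end{align}
Next let the steps of the second mesh tend to zero, so that $\tilde u\to u$.
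For the exact pair, the sum and $D$ tend to zero. For the discrete pair,
the sum tends to $-E$, and $D^2\to\int_0^T|\bar Z-\hat Z|^2\ud t\le C\tau$.
Hence
\begin{align}
 u(x_0+z)&\le u(x_0)+\lambda(0)\cdot z+C|z|^2,\label{eq:i3}\\
 u(x_0+z)&\le\bar u(x_0)-E+\lambda_0\cdot z+C(|z|^2+\tau).\label{eq:i4}
\end{align}
With $z=0$, the inequalities \eqref{eq:i4} and \eqref{eq:i1} give
\begin{equation}\label{eq:sandwich}
 -C\tau\le R\le Q-E+C\tau .
\end{equation}
This proves \eqref{eq:lower}.

Let $m=\max_i|(\lambda_0-\lambda(0))\cdot\mathbf e_i|$. In Steps 3--5 we
show that each of the three conditions implies
\begin{equation}\label{eq:stab}
 Q-E\le C_2r_0m+C(r_0^2+\tau).
\end{equation}
We regard $Z$ and $\bar Z$ as solutions of \emph{initial} value problems,
so no stability of the boundary value problem is needed. Write
$\Delta t(t)=\Delta t_n$ on $[t_n,t_{n+1})$. Then
$|\bar Z-\hat Z|\le M\Delta t(t)$, and subtracting the expressions for $Q$
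and $E$ gives
\begin{equation}\label{eq:QE}
 |Q-E|\le 2M\int_0^T\Delta t(t)\,|Z'-\bar Z'|\ud t .
\end{equation}

\emph{Step 3. Condition 1.} Let $\mathcal J(q,\beta)=(\beta,-q)$. We have
$Z'=\mathcal J\nabla H(Z)$ and $\bar Z'=\mathcal J\nabla H(\hat Z)$, so
$|Z'-\bar Z'|\le C(|Z-\bar Z|+\Delta t(t))$. Gronwall's inequality gives
\begin{equation}\label{eq:flow}
 \|Z-\bar Z\|_\infty\le C(m+r_0).
\end{equation}
By \eqref{eq:QE}, $|Q-E|\le C(\sigma m+\sigma^2+\tau)$, which is
\eqref{eq:stab}.

\emph{Step 4. Condition 2.} Divide $[0,T]$ into intervals of equal length
$\theta\le\kappa/(4M)$, where $\theta$ will be chosen independently of the
mesh. Let $I$ be one of them. Let $e_0$ be the value of $|Z-\bar Z|$ at its
left end, and $e=\max_I|Z-\bar Z|$. We show that
\begin{equation}\label{eq:local}
 \int_I|Z'-\bar Z'|\ud t\le C(e_0+\dtm).
\end{equation}
If $e_0+M\dtm>\kappa/2$, this follows from $|Z'-\bar Z'|\le2M$. Otherwise,
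on $I$, the curves $Z$, $\bar Z$ and $\hat Z$ stay in the ball of radius
$\kappa$ about the starting point of the regular curve, and there
$H=G+\phi\circ S$. By the chain rule \cite[Section 2.3]{Clarke},
\[
 Z'=\mathcal J(\nabla G+a\nabla S)(Z),\qquad
 \bar Z'=\mathcal J(\nabla G+\hat a\nabla S)(\hat Z),
\]
with $a(t)\in D^+\phi(S(Z))$ and $\hat a(t)\in D^+\phi(S(\hat Z))$. Therefore
\begin{equation}\label{eq:vel}
 |Z'-\bar Z'|\le C\big(e+\dtm+|a-\hat a|\big).
\end{equation}

If $\phi=0$, then $a=\hat a=0$. Suppose instead that $\{S,G\}\ge\kappa$, and
put $\zeta=S(Z)$. Since $\nabla S\cdot\mathcal J\nabla S=0$, the coefficients
$a$ and $\hat a$ drop out of the derivatives
\[
 \zeta'=\{S,G\}(Z)\ge\kappa,\qquad
 \frac{\mathrm d}{\mathrm dt}S(\bar Z)=\{S,G\}(\hat Z)+\mathcal O(\dtm).
\]
Integrating their difference gives
$|\zeta-S(\hat Z)|\le\epsilon:=C(e_0+\theta e+\dtm)$ on $I$. As $\phi'$ is
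nonincreasing, $|a-\hat a|\le\phi'(\zeta-\epsilon)-\phi'(\zeta+\epsilon)$
a.e. Changing variables from $t$ to $\zeta$, and using $|\phi'|\le1$, we get
\[
 \int_I|a-\hat a|\ud t\le\frac1\kappa\int_{\rset}
 \big(\phi'(\zeta-\epsilon)-\phi'(\zeta+\epsilon)\big)\ud\zeta
 \le\frac{4\epsilon}\kappa .
\]
In either case, \eqref{eq:vel} now gives
\[
 e-e_0\le\int_I|Z'-\bar Z'|\ud t\le C_3(e_0+\theta e+\dtm),
\]
with $C_3$ independent of $\theta$. Choosing $C_3\theta\le\frac12$ proves
\eqref{eq:local}.

Iterating over the $T/\theta$ intervals gives
$\int_0^T|Z'-\bar Z'|\ud t\le C(m+\dtm)$. This implies \eqref{eq:flow} and,
by \eqref{eq:QE}, also \eqref{eq:stab}.

\emph{Step 5. Condition 3.} The initial value problem may now have several
solutions, so we evaluate $Q$ and $E$ directly. All steps equal $r_0$, and
$\lambda'=-V_x(X)$ is Lipschitz. Put $\psi(t)=\phi(\lambda(t))$. For
$\beta\in D^+\phi(\lambda(t))$, concavity gives
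\[
 \psi(t')\le\psi(t)+\beta\cdot\lambda'(t)(t'-t)+C|t'-t|^2 .
\]
Thus $\psi$ is semiconcave and Lipschitz, so $\psi'$ has total variation at
most $C$. Taking $\beta=X'(t)$ shows that $\psi'=X'\cdot\lambda'$ a.e.
Consequently, on each step,
$\lambda'(t)\cdot(X(t)-X(t_n))=\psi(t)-\psi(t_n)+\mathcal O(r_0^2)$. The
error of the trapezoidal rule for $\psi$ is at most $r_0^2$ times the
variation of $\psi'$, and therefore
\[
 Q=\tfrac12r_0\big(\phi(\lambda(T))-\phi(\lambda(0))\big)+\mathcal O(r_0^2).
\]
For the discrete pair, $\beta_n\in D^+\phi(\lambda_{n+1})$ and
$\lambda_{n+1}-\lambda_n=-r_0V_x(X_n)$. For $n\le N-2$ this gives
\[
 \phi(\lambda_{n+2})-\phi(\lambda_{n+1})
 \le\beta_n\cdot(\lambda_{n+2}-\lambda_{n+1})
 \le\beta_n\cdot(\lambda_{n+1}-\lambda_n)+Cr_0^2 .
\]
We sum over $n$. The two missing end terms are $\mathcal O(r_0)$, so
\[
 E=\tfrac12r_0\sum_n\beta_n\cdot(\lambda_{n+1}-\lambda_n)
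 \ge\tfrac12r_0\big(\phi(\lambda_N)-\phi(\lambda_0)\big)-Cr_0^2 .
\]
Since $g$ is affine, $\lambda_N=\lambda(T)$. Since $\phi$ is locally
Lipschitz, \eqref{eq:stab} follows.

\emph{Step 6. Shifting the initial point.} Let $C_1=\max\{1,2C_2\}$ and
$r\ge C_1r_0$. By \eqref{eq:stab} and \eqref{eq:sandwich},
\begin{equation}\label{eq:half}
 \max\{Q-E,\,R\}\le\tfrac12rm+C(r^2+\tau).
\end{equation}
Choose $z=\pm r\mathbf e_i$ so that $(\lambda_0-\lambda(0))\cdot z=-rm$. Add
\eqref{eq:i4} at $z$ to \eqref{eq:i3} at $-z$, and add \eqref{eq:i2} at $z$
to \eqref{eq:i1} at $-z$. The results are
\begin{align*}
 rm&\le\Omega(u,r)+R+C(r^2+\tau),\\
 rm+R&\le\Omega(\bar u,r)+Q-E+C(r^2+\tau).
\end{align*}
By \eqref{eq:half}, the first line gives
$\frac12rm\le\Omega(u,r)+C(r^2+\tau)$, and then the same bound for $R$. The
second line gives $\frac12rm+R\le\Omega(\bar u,r)+C(r^2+\tau)$. Since $m\ge0$
and $R\ge-C\tau$, we conclude that
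\[
 \max\{R,\tfrac12rm\}\le\omega(r)+C(r^2+\tau).
\]
This contains \eqref{eq:upper}. Together with \eqref{eq:flow}, it gives
\eqref{eq:path}.
\end{proof}

By \eqref{eq:i3}, $u$ is locally semiconcave. Its second differences are
therefore small at most points, which leads to the following rates. We
write $\mathcal H^k$ for $k$-dimensional Hausdorff measure.

\begin{thm}[Rates]\label{thm:rates}
Assume {\rm(A1)} and {\rm(A2)}, and let $U\subset\rset^d$ be bounded and
measurable. Suppose that one of Conditions 1--3 holds for all $x_0\in U$
and all meshes considered, with a fixed $\kappa$ in the case of
Condition 2.
\begin{itemize}
\item[\rm(a)] For $0<\gamma\le1$ there is a set $\mathcal N_\gamma$,
depending only on $u$ and $\gamma$, such that
$\mathcal H^{d-1+\gamma}(\mathcal N_\gamma)=0$ and
\[
 |R|\le C_{x_0}(r_0^{1+\gamma}+\tau)
 \qquad\text{for }x_0\in U\setminus\mathcal N_\gamma .
\]
\item[\rm(b)] For $1\le p\le\infty$ and any measurable choice of discrete
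optimal pairs,
\[
 \|R\|_{L^p(U)}\le C(r_0^{1+1/p}+\tau).
\]
\item[\rm(c)] Under Condition 1, $\|R\|_{L^1(U)}\le C\tau$, and for almost
every $x_0$,
\[
 |R|\le C_{x_0}\tau,\qquad \|Z-\bar Z\|_\infty\le C_{x_0}\sqrt\tau .
\]
Moreover, at every $x_0$, $R=o(\sigma)$ as $\dtm\to0$.
\end{itemize}
The constants $C_{x_0}$ depend on the point but not on the mesh.
\end{thm}

\begin{proof}
For (a) and (b) we apply Theorem \ref{thm:main} with $r=C_1r_0$. Since
$\Omega(u,r)\le Cr$, only small $r$ matter. Choose $C$ so that $v=u-C|x|^2$
is concave on a large ball containing $U$. Then
$\Omega(u,r)\le\Omega(v,r)$.

(a) The negative Laplacian of $v$ is a nonnegative Radon measure $\nu$. For
any Radon measure, the set where
$\limsup_{s\to0}s^{-k}\nu(B(x,s))=\infty$ is $\mathcal H^k$-null
\cite[Theorem 2.56]{AFP}. Let $\mathcal N_\gamma$ be this set for
$k=d-1+\gamma$; it does not depend on the choice of $C$. The function
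\[
 \psi(z)=2v(x_0)-v(x_0+z)-v(x_0-z)
\]
is convex and nonnegative. By Green's formula, its mean over the sphere
$|z|=\varrho$ is $c_d\int_0^\varrho s^{1-d}\nu(B(x_0,s))\ud s$. For
$x_0\notin\mathcal N_\gamma$ this is $\mathcal O(\varrho^{1+\gamma})$. If
$|z|=r$, then $\psi(z)$ is at most the mean of $\psi$ over $B(z,r)$, and
hence at most $2^d$ times its mean over $B(0,2r)$. Thus
$\Omega(u,r)\le C_{x_0}r^{1+\gamma}$.

(b) If $F:\rset\to\rset$ is $\ell$-Lipschitz, then
\begin{multline*}
 \int_a^b\big(2F(x)-F(x+r)-F(x-r)\big)\ud x\\
 =\int_0^r\big(F(b-s)-F(b-s+r)+F(a+s)-F(a+s-r)\big)\ud s\le2\ell r^2 .
\end{multline*}
The $d$ coordinate second differences of $v$ are nonnegative. Integrating
along coordinate lines in a cube containing $U$ therefore gives
$\|\Omega(v,r)\|_{L^1(U)}\le Cr^2$. We also have $0\le\Omega(v,r)\le Cr$, and
interpolation proves (b).

(c) The first two bounds are the cases $p=1$ and $\gamma=1$, because
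$\sigma^2\le T\tau$. The third is \eqref{eq:path} with $r=C_1\sqrt{T\tau}$.
Finally, \eqref{eq:sandwich} and \eqref{eq:stab} give
$|R|\le C\sigma(m+\dtm)$ for every optimal pair. By Theorem
\ref{thm:exist}, the infimum of $m$ over the optimal pairs tends to zero
with $\dtm$.
\end{proof}

The adaptive Algorithm 2.6 of \cite{KLSST}, which comes from \cite{MSTZ},
refines the mesh until
\begin{equation}\label{eq:stop}
 \max\big\{|\rho_n|,\,K_0\sqrt{\dtm}\big\}\,\Delta t_n^2<\frac{\TOL}N
 \qquad\text{for all }n,
\end{equation}
where $K_0>0$ is fixed. We can now prove its accuracy for most initial
points without assumptions on the solution.

\begin{thm}[Accuracy]
Assume {\rm(A1)}, {\rm(A2)} and $H\in C^{1,1}_{\rm loc}$. For every $x_0$
outside a set of Hausdorff dimension at most $d-\frac12$, any family of
meshes and discrete optimal pairs that satisfies \eqref{eq:stop} has
\[
 \limsup_{\TOL\to0^+}\frac{|\bar u(x_0)-u(x_0)|}{\TOL}\le1 .
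\]
\end{thm}
\begin{proof}
The set $\bigcap_{1/2<\gamma\le1}\mathcal N_\gamma$ has dimension at most
$d-\frac12$. Let $x_0\notin\mathcal N_\gamma$ for some $\gamma>\frac12$.
Summing \eqref{eq:stop} gives $|E|\le\TOL$ and $K_0\sqrt{\dtm}\,\sigma\le\TOL$.
As $\sigma\ge\dtm^2$, it follows that $\dtm\to0$. By Theorem
\ref{thm:rates}(a),
\[
 |R|\le C_{x_0}\dtm^{\gamma}\,\sigma
 \le C_{x_0}K_0^{-1}\dtm^{\gamma-1/2}\,\TOL=o(\TOL).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
We treat three examples analytically, all with $T=1$. The first shows that
the exponents in Theorem \ref{thm:rates}(a) and (b) are sharp under
Condition 1. The second is the nonsmooth test problem of \cite{KLSST}. The
third shows that \eqref{eq:upper} does not follow from (A1) and (A2) alone.

\begin{ex}[Sharpness]
Let $w:\rset\to\rset$ be concave and Lipschitz, and put $\nu=-w''$. With
$d=2$, take
\[
 H(x,\lambda)=\lambda^{(1)}x_2+\lambda^{(2)}-\tfrac12(\lambda^{(1)})^2,\qquad
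 g(x)=\max_{\xi}\big\{w(\xi)-\tfrac12(x_1-\xi)^2\big\}.
\]
This corresponds to $X_1'=X_2+\alpha$ and $X_2'=1$, with running cost
$\alpha^2/2$. The function $g=g(x_1)$ is concave, Lipschitz and $C^{1,1}$.
\end{ex}

We have $\min_y\{g(y)+\frac12(y-\xi)^2\}=w(\xi)$, with the minimum attained
when $\xi-y\in D^+w(\xi)$. Put $\xi=x_1+x_2+\frac12$. Optimal controls are
constant, and $\sum_n\Delta t_nt_n=(1-\sigma)/2$. Hence $u(x)=w(\xi)$ and
$\bar u(x)=w(\xi-\sigma/2)$. The component $\lambda^{(1)}$ of the discrete
dual is constant, and by \eqref{eq:i2} it lies in $D^+w(\xi-\sigma/2)$. Since
$\rho_n=-\lambda^{(1)}/2$,
\[
 R=w(\xi-\sigma/2)+\tfrac12\sigma\lambda^{(1)}-w(\xi)
 \ge\int_{(\xi-\sigma/2,\,\xi)}(\xi-s)\ud\nu(s).
\]
Use uniform meshes, so that $\sigma=1/N$ and $\tau=\sigma^2$. If $\nu$ is
Lebesgue measure near $\xi$, then $R\ge\tau/8$ on fine meshes. If $\nu$ is
the unit mass at $0$, then $R\ge\xi$ for $0<\xi<\sigma/2$. In that case
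$\|R\|_{L^p}\ge c\sigma^{1+1/p}$ on a ball centered on the line $\xi=0$.

Finally, let $0<\gamma'<\gamma$ and $\varrho=2^{-1/\gamma'}$. Let $\nu$ be the
natural measure on the Cantor set obtained from $[0,1]$ by repeatedly
keeping the two end intervals of relative length $\varrho$. All but
countably many points $\xi$ of this set lie in a right-hand interval of
generation $j$ for infinitely many $j$. The matching left-hand interval has
mass $\varrho^{j\gamma'}$, at distances between $(1-2\varrho)\varrho^{j-1}$
and $\varrho^{j-1}$ from $\xi$. For
$\sigma\in(2\varrho^{j-1},4\varrho^{j-1}]$ we get $R\ge c\sigma^{1+\gamma'}$.
So the bound in Theorem \ref{thm:rates}(a) fails on a set of dimension
$1+\gamma'$, and the number $d-1+\gamma$ cannot be lowered. Adding idle
state variables gives the same conclusions for every $d\ge2$.

\begin{ex}[The nonsmooth test problem]
Example 3.2 of \cite{KLSST} has $H=x^{10}-|\lambda|$, $g=0$ and
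$x_0=\frac12$. It is solved with
$H^\delta=x^{10}-(\lambda^2+\delta^2)^{1/2}$.
\end{ex}

Paths from $x_0$ do not reach $|x|>2$, so we may continue $x^{10}$ affinely
there. On uniform meshes, Condition 3 then holds uniformly for
$0\le\delta\le1$. The running cost is jointly convex, so $u^\delta$ is convex
and $\Omega(u^\delta,r)\le0$. Theorem \ref{thm:main} gives, on such meshes,
\[
 |\bar u^\delta(x_0)-u(x_0)-E^\delta|\le C\dtm^2+\delta,
\]
with $C$ independent of $\delta$. This agrees with the experiment in
\cite{KLSST}, where $\delta=10^{-10}$.

\begin{ex}[A singular arc]\label{ex:singular}
Let the state be $(x,s)$, starting from $(0,0)$, with $x'=\alpha\in[-1,1]$
and $s'=1$. Take the running cost $x^4+x+s\alpha$ and the terminal cost
$g=-sx$. The Hamiltonian is the case $\delta=0$ of
\[
 H^\delta=x^4+x+\lambda^s-\big((\lambda^x+s)^2+\delta^2\big)^{1/2}.
\]
\end{ex}

Speeds are bounded, so cutting off $x^4+x$ and $g$ far from the origin gives
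(A1) and (A2) without affecting what follows. Since $x+s\alpha=(sx)'$, the
value function for $\delta=0$ is
\[
 u(x,s,t)=-sx+\tfrac15\big(|x|^5-(|x|-1+t)_+^5\big).
\]
It belongs to $C^4$. The optimal path has $X\equiv0$, and the optimal value
is zero.

\begin{prop}
In Example \ref{ex:singular}, take any discrete optimal pair for $H^\delta$,
where $0\le\delta\le\dtm^2$. Let $\bar u$ be its cost and
$E=\sum_n\Delta t_n^2\rho_n$.
\begin{itemize}
\item[\rm(a)] On every mesh, $|X_n|\le2\dtm^{1/4}$ and
$|\lambda_n-\nabla_{x,s}u(X_n,t_n,t_n)|\le C\dtm$.
\item[\rm(b)] On uniform meshes, as $\dtm\to0$,
\[
 \bar u-u\sim-\tfrac45\dtm^{5/4},\qquad E\sim-\dtm^{5/4}.
\]
\item[\rm(c)] Divide $[0,1]$ into $J$ equal blocks, and use the steps
$(3J)^{-4}$ and $\frac12(3J)^{-4}$ on alternate blocks. Then, as
$J\to\infty$,
\[
 \bar u-u\sim-\tfrac45c_*\dtm,\qquad E\sim-c_*\dtm,\qquad
 c_*=\frac1{6\sqrt2}.
\]
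\end{itemize}
In {\rm(b)} and {\rm(c)} the ratio of the estimate to the error tends to
$5/4$. In {\rm(c)} the remainder is of exact order $\dtm$.
\end{prop}

\begin{proof}
Write $\dtm=\varepsilon^4$ and $X_{n+1}=X_n+\Delta t_n\alpha_n$. The scheme
gives $\lambda^s_n=-X_n$. For $\mu_n=\lambda_n^x+t_n$ it gives
\begin{equation}\label{eq:mu}
 \mu_n=\mu_{n+1}+4\Delta t_nX_n^3,\qquad\mu_N=0 .
\end{equation}
Moreover, $\alpha_n$ has the sign of $\Delta t_n-\mu_{n+1}$ whenever this
number is nonzero.

We first show that $0\le\mu_n\le\varepsilon^4$. Since $\mu_0=\mu_1$, a maximum
larger than $\varepsilon^4$ would be attained at some $n$ with $1\le n<N$.
There $X_n\ge0$ and $\alpha_{n-1}<0$. Hence $X_{n-1}>0$ and
$\mu_{n-1}>\mu_n$, a contradiction. A negative minimum is excluded in the
same way.

Let $a=|X_n|$, so that $a\le t_n$. For $t_k\in[t_n-a,t_n)$ we have
$X_k\operatorname{sgn}X_n\ge a-(t_n-t_k)$. Summing \eqref{eq:mu} over these
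$k$ and comparing with an integral gives
$(a-\varepsilon^4)_+^4\le\varepsilon^4$. Thus
$|X_n|\le\varepsilon+\varepsilon^4$. As $|u_x+s|\le x^4$ and $u_s=-x$, part
(a) follows.

For any admissible discrete path with $|X_n|\le2\varepsilon$, put
\[
 P=\int_0^1\bar X^4\ud t,\qquad W=\sum_n\Delta t_n(X_{n+1}-X_n).
\]
Summing the increments of $t_nX_n$ gives
$X_N=\sum_n\Delta t_n(X_n+t_n\alpha_n)+W$. The discrete cost of the path is
therefore $P-W+\mathcal O(\varepsilon^7)$. For the optimal pair,
$\rho_n=-\alpha_n-2X_n^3\alpha_n$, so $E=-W+\mathcal O(\varepsilon^7)$.

In case (b), $W=\varepsilon^4X_N$. We mark the point $t=1$, and set $k=1$
and $(a_1,a_2)=(1,1)$. In case (c), summation by parts gives
\[
 W=\tfrac12\varepsilon^4\sum_{j=1}^{J-1}\pm\bar X(j/J)
 +\mathcal O(\varepsilon^5),
\]
with alternating signs. We mark these $k=J-1$ points, which are
$3\varepsilon$ apart, and set $(a_1,a_2)=(\frac12,2)$.

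Let $\varepsilon b$ be the mean of $|\bar X|$ over the marked points, for the
optimal path. The function $\bar X$ is $1$-Lipschitz. If $|\bar X|=a$ at a
marked point, then each adjacent interval of length $a$ in $[0,1]$
contributes at least $a^5/5$ to $P$. There are $a_2$ such intervals for each
point, and they do not overlap, since $a\le\varepsilon+\varepsilon^4$. With
Jensen's inequality we obtain
\begin{equation}\label{eq:PW}
 \frac{P}{k\varepsilon^5}\ge\frac{a_2b^5}5,\qquad
 \frac{W}{k\varepsilon^5}\le a_1b+o(1).
\end{equation}
On $b\ge0$, the function $a_2b^5/5-a_1b$ has the unique minimizer
$b_*=(a_1/a_2)^{1/4}$, with value $-\frac45a_1b_*$.

As a competitor, place at each marked point a tent with slopes $\pm1$ and
height $\varepsilon b_*$, with the sign that increases $W$, and interpolate
at the nodes. Its cost is $k\varepsilon^5(-\frac45a_1b_*+o(1))$. For the
optimal path this forces $b\to b_*$ and asymptotic equality in both parts
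of \eqref{eq:PW}. Hence
\[
 \bar u\sim-\tfrac45a_1b_*k\varepsilon^5,\qquad E\sim-a_1b_*k\varepsilon^5 .
\]
In (b), $a_1b_*k=1$. In (c), $a_1b_*=1/(2\sqrt2)$ and $k\varepsilon\to\frac13$.
\end{proof}

\section{Conclusions}
Under (A1) and (A2), and for a $C^{1,1}_{\rm loc}$ Hamiltonian, the
remainder in \eqref{eq:repr} is controlled by a second difference of $u$ or
$\bar u$ at the initial point. It is of second order almost everywhere and
in $L^1_{\rm loc}$, on arbitrary meshes and with no assumption on the
solution. For nonsmooth Hamiltonians the lower bound $R\ge-C\tau$ remains
true. The upper bound remains true for simple transversal switchings, and
for separable problems with affine terminal cost on uniform meshes.

Example \ref{ex:singular} shows that the theorem of \cite{KLSST} has no
extension to all Lipschitz Hamiltonians, even if its assumptions on $u$ and
on the dual are kept. We have not characterized the singular arcs along
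which the remainder is still of second order.

\appendix
\section{Proof of Theorem \ref{thm:exist}}
Steps 1, 2 and 5 follow the arguments of \cite{Sandberg}.

\emph{Step 1. Discrete minimizers.} Let $\bar u_N=g$ and
\[
 \bar u_n(x)=\inf_\beta\big\{\Delta t_nL(x,\beta)
 +\bar u_{n+1}(x+\Delta t_n\beta)\big\},
\]
so that $\bar u_0=\bar u$. Suppose that $\bar u_{n+1}$ is
$\ell_{n+1}$-Lipschitz. Since $H(x,\cdot)$ is finite and concave, $L(x,\cdot)$
is proper, lower semicontinuous and superlinear. The infimum is therefore
attained. If $L(x,\beta)<\infty$, then (A1) gives
\begin{equation}\label{eq:shift}
 H(y,\mu)-\mu\cdot\beta\le L(x,\beta)+C_0|y-x|(1+|\mu|)
 \qquad\text{for all }\mu .
\end{equation}
By Lemma \ref{lem:sep}, there is $\beta'$ with $|\beta'-\beta|\le C_0|y-x|$
and $L(y,\beta')\le L(x,\beta)+C_0|y-x|$. Hence $\bar u_n$ is
$\ell_n$-Lipschitz, where $1+\ell_n=(1+C_0\Delta t_n)(1+\ell_{n+1})$. By
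induction, minimizers exist and $\ell_n\le\ell:=(1+C_0)e^{C_0T}$.

\emph{Step 2. The discrete dual.} Fix a minimizer and any
$\lambda_N\in D^+g(X_N)$. We construct $\lambda_n$ backward so that
\begin{equation}\label{eq:prox}
 \bar u_n(y)\le\bar u_n(X_n)+\lambda_n\cdot(y-X_n)+\mathcal O(|y-X_n|^2)
 \qquad\text{as }y\to X_n .
\end{equation}
For $n=N$ this is \eqref{eq:A2g}. Suppose that it holds for $n+1$. Then, for
some $c$, the vector $\beta_n$ is a local minimizer of
$L(X_n,\beta)+\lambda_{n+1}\cdot\beta+c|\beta-\beta_n|^2$. By convexity it
minimizes $L(X_n,\beta)+\lambda_{n+1}\cdot\beta$, and by Legendre duality the
minimum is $H(X_n,\lambda_{n+1})$. Thus $\beta_n$ is a supergradient of
$H(X_n,\cdot)$ at $\lambda_{n+1}$.

The directional derivative of the semiconcave function $H$ is concave and
positively homogeneous. The Hahn--Banach theorem therefore extends
$\beta_n$ to a vector $(q_n,\beta_n)\in D^+H(X_n,\lambda_{n+1})$. For $y$ near
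$X_n$, \eqref{eq:A2H} and Lemma \ref{lem:sep} give $\beta$ with
$|\beta-\beta_n|\le K|y-X_n|$ and
\[
 L(y,\beta)+\lambda_{n+1}\cdot\beta\le L(X_n,\beta_n)
 +\lambda_{n+1}\cdot\beta_n+q_n\cdot(y-X_n)+K|y-X_n|^2 .
\]
Using this $\beta$ in the formula for $\bar u_n(y)$ proves \eqref{eq:prox}
with $\lambda_n=\lambda_{n+1}+\Delta t_nq_n$.

\emph{Step 3. Bounds.} Let $(q,\beta)\in D^+H(x,\lambda)$. By (A1),
$|q|\le C_0(1+|\lambda|)$. Gronwall's inequality then bounds the dual of any
optimal pair, continuous or discrete, by $\ell$. For $|\mu|\le\ell+1$ we have
$|H(x,\mu)|\le C(1+|x|)$, so concavity gives $|\beta|\le C(1+|x|)$ when
$|\lambda|\le\ell$. A second use of Gronwall's inequality bounds the states,
and hence the velocities.

\emph{Step 4. Passage to the limit.} Let $\dtm\to0$. Along a subsequence,
$\bar Z$ and $\hat Z$ converge uniformly to a Lipschitz curve
$Z=(X,\lambda)$, and $\bar Z'\to Z'$ weakly$^*$ in $L^\infty$. For fixed
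$(y,\mu)$, the inequality \eqref{eq:A2H} at $\hat Z$ is affine in $\bar Z'$, so
it holds in the limit for almost every $t$. Using a countable dense set of
$(y,\mu)$, we find that $(-\lambda',X')\in D^+H(Z)$ a.e. Likewise,
\eqref{eq:A2g} gives $\lambda(T)\in D^+g(X(T))$. By \eqref{eq:Fenchel},
applied before and after the limit, along the subsequence
\[
 \bar u(x_0)\to\int_0^T\big(H(Z)-\lambda\cdot X'\big)\ud t+g(X(T))
 =\int_0^TL(X,X')\ud t+g(X(T))\ge u(x_0).
\]

\emph{Step 5. Optimality of the limit.} Let $Y$ be an absolutely continuous
path from $x_0$ with finite cost, and put $Y_0=x_0$. Given $Y_n$, let
$c_n=C_0\int_{t_n}^{t_{n+1}}|Y_n-Y(t)|\ud t$. Integrate \eqref{eq:shift} over
the step, with $(x,\beta,y)=(Y(t),Y'(t),Y_n)$, and apply Lemma
\ref{lem:sep}. We obtain $Y_{n+1}=Y_n+Y(t_{n+1})-Y(t_n)+b_n$ with
$|b_n|\le c_n$ and
\[
 \Delta t_nL\Big(Y_n,\frac{Y_{n+1}-Y_n}{\Delta t_n}\Big)
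 \le\int_{t_n}^{t_{n+1}}L(Y,Y')\ud t+c_n .
\]
By Gronwall's inequality and the uniform continuity of $Y$, both
$\max_n|Y_n-Y(t_n)|$ and $\sum_nc_n$ tend to zero with $\dtm$. Hence
$\limsup\bar u(x_0)\le u(x_0)$. Together with Step 4, this shows that
$\bar u(x_0)\to u(x_0)$ and that every limit curve $Z$ is an optimal pair.
As a pointwise limit of $\ell$-Lipschitz functions, $u$ is
$\ell$-Lipschitz. \qed

\end{document}
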